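\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{tgtermes}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathrm{T}}

\title{Block Coordinate Descent for ReLU Networks Can Spiral Forever:\\ Failure and Repair of the $j$-Step Sufficient Decrease Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Convergence rates of alternating minimization methods for training neural networks can be derived from a $j$-step sufficient decrease condition and the Kurdyka-\L ojasiewicz (KL) property. The basic example is proximal block coordinate descent on the two-splitting formulation. We ask whether it satisfies the condition for some $j$ when the activation is the ReLU. The answer is no, and the rates fail as well. For every positive integer $r$ we construct three-layer networks with squared loss and weight decay on which, from an open set of initial points, the iterates spiral towards a circle and never converge. In one construction the circle consists of local minimizers with KL exponent $\frac12$, and the objective gap has exact order $k^{-1/r}$. In another it contains no critical point, and the gap has exact order $k^{-1/(2r-1)}$. For $r=1$ the latter happens for an open set of data. We also show that keeping the hidden states nonnegative gives a centered two-step decrease condition, which restores convergence and the KL rates for every architecture.
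\end{abstract}

\noindent\textbf{Keywords:} Block coordinate descent; ReLU network; $j$-step sufficient decrease; Convergence rate

\section{Introduction}
\label{sec:1}
Alternating minimization (AM)-type methods train a deep neural network (DNN) by giving each layer its own state variable and updating one block at a time. They include block coordinate descent (BCD) algorithms \cite{Carreira2014,Lau2018,Zeng2019,Zhang2017}, ADMM-type algorithms \cite{Taylor2016} and accelerated variants \cite{Wang2022}. One of their attractions is that they do not differentiate the activation, so they apply directly to the ReLU.

Xu, Bao and Xing \cite{Xu2022} obtained rates for such methods from the Kurdyka-\L ojasiewicz (KL) property of the objective $f$ and the following hypothesis on the iterates $\{X_k\}$.
\begin{itemize}
\item[]\textbf{A1.} There are $j\in\mathbb{N}_+$ and $c_1>0$ such that, for all large $k$,
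\begin{equation*}
c_1\dist(\mathbf{0},\partial f(X_{k+j}))^2\leq f(X_k)-f(X_{k+j}).
\end{equation*}
\end{itemize}
Under A1 the objective gap decays at least R-linearly if the KL exponent $\theta$ is at most $\frac12$, and it is $\mathcal{O}(k^{-1/(2\theta-1)})$ otherwise. In every case it is $o(1/k)$. Their first example is the two-splitting BCD algorithm of Zeng et al. \cite{Zeng2019}, for which A1 with $j=1$ is taken from \cite{Zeng2019}. The assumptions there admit the ReLU, and \cite[Theorem 1]{Zeng2019} asserts convergence to a critical point. In the two-splitting objective, however, the argument of the ReLU depends on two blocks. An update of one block can therefore change the subgradients in the other abruptly. This raises a question. \emph{Does the algorithm satisfy A1 for at least some $j$, and if not, do the rates survive?}

The general theory of proximal AM assumes a smooth coupling between the blocks \cite{Attouch2010,Attouch2013,XuYin2013}, as do the recent refinements in \cite{Bento2026}. It is classical that a nonsmooth coupling can make a block method stop at a non-critical point \cite{Tseng2001}, but a method that stops still converges and obeys every rate. Non-convergent iterates were constructed by Powell \cite{Powell1973} and by Bolte and Pauwels \cite{Bolte2022}, for methods without proximal terms and for functions designed for the purpose. The closest work to ours concerns continuous time. Dinh, Kurdyka and Orro \cite{Dinh2009} showed that a trajectory of the sub-Riemannian gradient of a polynomial can accumulate on a closed curve. They also showed that, for the distributions they study, this does not happen for a generic polynomial.

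Our main result, Theorem \ref{thm:1}, answers both parts of the question in the negative, for ordinary ReLU networks with squared loss and weight decay. At a kink of the ReLU, BCD becomes a discrete sub-Riemannian gradient flow. A rotational symmetry of the first hidden layer then produces spirals that persist when the data are perturbed. The objective gap can decay more slowly than any prescribed power of $k$, even when the KL exponent is $\frac12$. Consequently the two-splitting assertion of \cite[Theorem 1]{Zeng2019} is false for the ReLU, and so is the claim that A1 holds in the first example of \cite{Xu2022}. The abstract theorems of \cite{Xu2022} are not affected.

Theorem \ref{thm:2} gives a repair. If the hidden states are constrained to be nonnegative, a centered two-step decrease condition holds, and the conclusions of \cite{Zeng2019,Xu2022} on convergence and rates are recovered. Nonnegative states were used before for a smooth lifted model \cite{Zhang2017}, and for a gradient-based method on residual networks with linearly independent inputs \cite{Akiyama2025}. Our result keeps the ReLU in the penalty and makes no assumption on the data.

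Sect. \ref{sec:2} fixes the terminology. Sect. \ref{sec:3} describes the algorithms and the networks, Sect. \ref{sec:4} proves the two theorems, and Sect. \ref{sec:5} concludes.

\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} Norms are Euclidean or Frobenius norms, and $\sigma(z)=\max\{z,0\}$ acts entrywise. The Fr\'echet and limiting subdifferentials are $\widehat\partial f$ and $\partial f$ \cite{Rockafellar1998}. A point $X$ is critical if $\mathbf{0}\in\partial f(X)$. For a locally Lipschitz function, $\partial f$ is contained in the Clarke subdifferential. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\leq A\leq CB$. A local minimizer of a smooth function on a manifold is nondegenerate if the Hessian there is positive definite.

\begin{defn}[KL exponent \cite{Attouch2010,Li2018}]
The number $\theta\in[0,1)$ is a KL exponent of $f$ at $\widehat X$ if
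\[
(f(X)-f(\widehat X))^\theta\leq C\dist(\mathbf{0},\partial f(X))
\]
whenever $X$ is close to $\widehat X$ and $f(X)-f(\widehat X)$ is positive and small. A semialgebraic function that is continuous on its closed domain has a KL exponent at each critical point \cite{Bolte2007}.
\end{defn}

\begin{defn}[Valley]\label{defn:valley}
Let $F$ be a smooth function of coordinates $(\tau,x)$, with $\tau\in\mathbb{R}$, and suppose that it has a nondegenerate local minimizer at $\tau=\tau_0$. Near this point the equation $\partial_xF=0$ defines a curve $\chi(\tau)=(\tau,x(\tau))$, which we call the valley of $F$. The function $G=F\circ\chi$ satisfies $G'(\tau_0)=0<G''(\tau_0)$. If $F$ depends smoothly on parameters, then so do $\tau_0$, $\chi$ and $G$.
\end{defn}

\section{The BCD algorithms and a family of networks}
\label{sec:3}
We first state the algorithm and its constrained version. We then describe the networks used in the counterexample.

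\begin{exam}[Two-splitting BCD \cite{Zeng2019}]\label{exam:1}
The data $D=(V_0,Y)$ consist of $n$ inputs and labels, stored as columns. For $X=(\{W_i\}_{i=1}^N,\{V_i\}_{i=1}^N)$ and $\lambda,\gamma>0$, let
\begin{equation}\label{eq:f}
f(X)=\frac1{2n}\|V_N-Y\|^2+\frac\lambda2\sum_{i=1}^N\|W_i\|^2+\frac\gamma2\sum_{i=1}^N\|V_i-\sigma_i(W_iV_{i-1})\|^2,
\end{equation}
where $\sigma_i=\sigma$ for $i<N$ and $\sigma_N$ is the identity. A sweep $X_k\mapsto X_{k+1}$ visits the blocks in the order $V_N,W_N,\ldots,V_1,W_1$. Each block is replaced by a global minimizer of $f$ plus $\frac\alpha2$ times the squared change in that block, where $\alpha>0$. Hence
\begin{equation}\label{eq:descent}
f(X_k)-f(X_{k+1})\geq\frac\alpha2\|X_{k+1}-X_k\|^2 .
\end{equation}
The function $f$ is semialgebraic and coercive, so the iterates are bounded. All assumptions of \cite[Theorem 1]{Zeng2019} are met.
\end{exam}

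\begin{exam}[Nonnegative states]\label{exam:2}
Let $\mathcal{F}=\{X: V_i\geq0\text{ for all }i<N\}$. Let $f_+$ equal $f$ on $\mathcal{F}$ and $+\infty$ elsewhere, and apply the same algorithm to $f_+$, starting in $\mathcal{F}$. The new constraints follow from the equations $V_i=\sigma(W_iV_{i-1})$, so the underlying training problem is unchanged.
\end{exam}

\begin{exam}[A network with three kinks]\label{exam:3}
Fix $r\in\mathbb{N}_+$ and put $m=2r+5$ and $n=3m+2$. Take $N=3$ and layer widths $3,3,m,1$. Let $v_l$ be the columns of $V_1$ and $w_a^\T$ the rows of $W_2$.

\emph{Symmetry.} We write the vectors $v_l$, $w_a$ and the columns of $W_1$ in an orthonormal basis $e_1,e_2,e_3$, where $e_1$ is the normalized all-ones vector. Superscripts denote coordinates in this basis. The cone
\[
\mathcal{K}=\{v: v^{(1)}>\sqrt2\,\|(v^{(2)},v^{(3)})\|\}
\]
lies in the positive orthant of the standard basis, so the first ReLU is the identity on $\mathcal{K}$. A rotation $R\in SO(3)$ acts on $X$ by $(W_1,V_1,W_2)\mapsto(RW_1,RV_1,W_2R^\T)$. The rotation $R_\phi$ about $e_1$ through the angle $\phi$ preserves $\mathcal{K}$.

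\emph{Reference weights.} The parameters $\omega\in(0,\frac12)$ and $\mu>0$ will be fixed in Lemma \ref{lem:1}, and $t\in\mathbb{R}^{r+1}$ is small. Set
\begin{gather*}
w_1^\circ=(0,1,1),\quad w_2^\circ=(0,1,-1),\quad w_3^\circ=(-1,2,0),\qquad \beta_1=\beta_2=\beta_3=1,\\
w^\circ_{2q+2}=(\omega,1,q),\quad w^\circ_{2q+3}=(\omega,1,-q),\qquad \beta_{2q+2}=\mu+t_q,\quad\beta_{2q+3}=\mu-t_q,
\end{gather*}
for $q=1,\ldots,r+1$. Let $K$ be the positive definite matrix $\sum_a\beta_aw_a^\circ w_a^{\circ\T}/\|w_a^\circ\|$, evaluated at $t=0$.

\emph{Samples.} Put $v_1^\circ=(1,0,0)$ and $v_2^\circ=(2,1,0)$. The planes $(w_a^\circ)^\perp$ are distinct and all meet $\mathcal{K}$. Let $\Sigma_a(v)$ be $1$ if $\langle w_a^\circ,v\rangle>0$ and $0$ otherwise. Suppose that $\sum_a\Sigma_a(v)\langle\xi_a,v\rangle=0$ for all $v\in\mathcal{K}$ off these planes. Comparing two cells that are adjacent across the $a$th plane gives $\xi_a=0$. We can therefore choose $v_3^\circ,\ldots,v_n^\circ\in\mathcal{K}$ off the planes such that, with $\Sigma_{al}=\Sigma_a(v_l^\circ)$,
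\begin{equation}\label{eq:bij}
(\xi_a)_{a=1}^m\mapsto\Big(\sum_a\Sigma_{al}\langle\xi_a,v_l^\circ\rangle\Big)_{l=3}^n\quad\text{is a bijection of }\mathbb{R}^{3m}.
\end{equation}
The reference data $D^\circ(t)$ are $V_0=K^{-1/2}(v_1^\circ,\ldots,v_n^\circ)$ and $Y_l=\sum_a\beta_a\sigma(\langle w_a^\circ,v_l^\circ\rangle)$. For $B$ near $I$ and $\kappa\in(0,\infty)^m$, let $X(B,\kappa)$ be the point with
\[
W_1=BK^{1/2},\qquad w_a=\kappa_aB^{-\T}w_a^\circ,\qquad (W_3)_a=\beta_a/\kappa_a,\qquad V_i=\sigma_i(W_iV_{i-1}).
\]
It has $v_l=Bv_l^\circ$ and $V_3=Y$. Let $X^\circ$ be this point for $t=0$, $B=I$ and $\kappa_a^2=\beta_a/\|w_a^\circ\|$.

\emph{Kinks.} Exactly three preactivations vanish at $X^\circ$, namely
\[
z_a=\langle w_a,v_{l(a)}\rangle\quad(a=1,2,3),\qquad\text{where }l(1)=l(2)=1,\ l(3)=2.
\]
Put $s_a=-(V_2)_{a,l(a)}$. Let $g$ be the polynomial obtained from $f$ by replacing the first ReLU by the identity and $\sigma(\langle w_a,v_l\rangle)$ by $\Sigma_{al}\langle w_a,v_l\rangle$. For any data, $g$ is $SO(3)$-invariant and convex in each block. For $D$ near $D^\circ(0)$ and $X$ near the circle $\{R_\phi X^\circ\}$,
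\begin{equation}\label{eq:fg}
f=g+\gamma\sum_{a=1}^3\Big(s_a\sigma(z_a)+\frac12\sigma(z_a)^2\Big).
\end{equation}
In this region we use the manifolds
\[
\mathcal{M}=\{z_1=z_2=z_3=0\},\qquad\mathcal{M}_0=\{X\in\mathcal{M}:v_1\in\mathbb{R}e_1\},
\]
and, near $X^\circ$, the slice $\mathcal{S}=\{X\in\mathcal{M}_0:v_2^{(3)}=0\}$. By Gram--Schmidt, $(R,X)\mapsto RX$ is a local diffeomorphism from $SO(3)\times\mathcal{S}$ to $\mathcal{M}$. On $\mathcal{S}$ define
\[
\tau=v_2^{(2)}/v_2^{(1)},\qquad p=-\tau\,w_3^{(3)}/w_3^{(2)}.
\]
Thus $\tau$ is the tangent of the angle between $v_1$ and $v_2$. Complete $\tau$ to coordinates $(\tau,x)$ on $\mathcal{S}$, and give the point $R_\phi(\tau,x)\in\mathcal{M}_0$ the coordinates $(\phi,\tau,x)$. For a function with a valley $\chi$ in $\mathcal{S}$, we write $\pi(\tau)=p(\chi(\tau))$.

\emph{Block directions.} For $X\in\mathcal{M}_0$, let $\mathcal{H}_b(X)$ be the space of changes of the $b$th block that keep $X$ in $\mathcal{M}$. Such changes also keep $X$ in $\mathcal{M}_0$, because $v_1$ must stay orthogonal to $w_1$ and $w_2$. The sum $\mathcal{H}=\bigoplus_b\mathcal{H}_b$ is the hyperplane $\langle w_3,\dif v_2\rangle=0$ in the tangent space of $\mathcal{M}_0$. On $\mathcal{S}$ we have $\langle w_3,\dif v_2\rangle=v_2^{(1)}(w_3^{(2)}\dif\tau+\tau w_3^{(3)}\dif\phi)$. By rotation invariance,
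\begin{equation}\label{eq:H}
\mathcal{H}=\{\dif\tau=p\dif\phi\}.
\end{equation}
So a block method on $\mathcal{M}_0$ can change $\tau$ only by rotating the first hidden layer, and the rotation it needs is large when $p$ is small.
\end{exam}

\section{Theoretical analysis}
\label{sec:4}
We write $f_\infty=\lim_kf(X_k)$.

\begin{thm}\label{thm:1}
Let $\alpha,\gamma,\lambda>0$ and $r\in\mathbb{N}_+$. Consider Example \ref{exam:1} with layer widths $3,3,2r+5,1$ and $6r+17$ samples. For each of the cases (i) and (ii) below, there are data and a nonempty open set of initial points with the following properties. Every subproblem has a unique solution, the accumulation points of $\{X_k\}$ form a circle $\mathcal{C}$ of positive radius, A1 fails for every $j$, and:
\begin{itemize}
\item[(i)] every point of $\mathcal{C}$ is a local minimizer of $f$ with KL exponent $\frac12$, and $f(X_k)-f_\infty\asymp k^{-1/r}$;
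\item[(ii)] no point of $\mathcal{C}$ is critical, even in the sense of Clarke, and $f(X_k)-f_\infty\asymp k^{-1/(2r-1)}$.
\end{itemize}
For $r=1$, the data for which (ii) occurs contain a nonempty open set.
\end{thm}

Lemmas \ref{lem:1} and \ref{lem:2} produce data for which $\pi$ has a zero of order $r$. Lemma \ref{lem:3} confines BCD to $\mathcal{M}$, by an identification argument in the spirit of \cite{Hare2004}. Lemma \ref{lem:4} analyzes the motion on $\mathcal{M}$, using the classical energy identity for semidefinite Gauss--Seidel iterations \cite{Keller1965}.

Let $\rho=\frac12\sum_i\|W_i\|^2$. Let $\mathcal{Z}\subseteq\mathcal{S}$ be the manifold of points $X(B,\kappa)$ with $B$ upper triangular. It depends on $t$.

\begin{lem}\label{lem:1}
One can choose $\omega$ and $\mu$ so that the following holds. For $t=0$, the point $X^\circ$ is a nondegenerate local minimizer of $\rho$ on $\mathcal{Z}$, with $\tau_0=\frac12$. The function $\pi(\tau;t)$ given by the valley of $\rho|_{\mathcal{Z}}$ satisfies $\pi(\cdot\,;0)\equiv0$, and the map
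\[
t\mapsto(\pi,\partial_\tau\pi,\ldots,\partial_\tau^r\pi)(\tfrac12;t)
\]
has an invertible derivative at $t=0$.
\end{lem}
\begin{proof}
We use $P=(B^\T B)^{-1}$ as a coordinate in place of $B$. Neither $\tau$ nor $p$ depends on $\kappa$. The minimum of $\rho$ in $\kappa$ is nondegenerate and equals
\[
\bar\rho(P)=\frac12\operatorname{tr}(P^{-1}K)+\sum_a\beta_a\sqrt{w_a^{\circ\T}Pw_a^\circ}.
\]
This formula also makes sense at $\mu=0$. Let $t=0$ and $\mu\geq0$. By the choice of $K$, the gradient of $\bar\rho$ vanishes at $P=I$. Consider a curve $P=e^{sA}$ with $A\neq\mathbf{0}$ symmetric. The first term has second derivative $\frac12\operatorname{tr}(A^2K)>0$ at $s=0$, and each square root is log-convex in $s$. Hence $P=I$ is a nondegenerate local minimizer.

Let $P_{\rm e}$ be the upper left $2\times2$ block of $P$, and let $P_{\rm o}=(P_{13},P_{23})^\T$. The reflection $e_3\mapsto-e_3$ changes the sign of $P_{\rm o}$. It preserves $\bar\rho$ when $t=0$. It also preserves $\tau$, which is the tangent of the angle between $v_1^\circ$ and $v_2^\circ$ in the inner product $P^{-1}$. By local uniqueness, the valley for $t=0$ lies in $\{P_{\rm o}=0\}$.

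Since $B^{-\T}$ is lower triangular, $Pe_3$ is a positive multiple of $B^{-1}e_3$. Therefore $p$ is a nonvanishing smooth multiple of
\[
\langle w_3^\circ,Pe_3\rangle=\ell^\T P_{\rm o},\qquad\ell=(-1,2)^\T.
\]
In particular, $\pi(\cdot\,;0)\equiv0$.

Take as coordinates $\tau$, three further reflection-invariant functions, and $P_{\rm o}$. Along the valley for $t=0$, the Hessian of $\bar\rho$ has no mixed terms between $P_{\rm o}$ and the other coordinates. Let $Q(\tau)\succ0$ be its $P_{\rm o}$-block, and put $u=(\omega,1)^\T$. Then
\[
\partial_{t_q}\bar\rho=\sqrt{u^\T P_{\rm e}u+2q\,u^\T P_{\rm o}+q^2P_{33}}-\sqrt{u^\T P_{\rm e}u-2q\,u^\T P_{\rm o}+q^2P_{33}}.
\]
Differentiating the valley equation at $t=0$ gives
\[
\partial_{t_q}P_{\rm o}=-2q\,(u^\T P_{\rm e}u+q^2P_{33})^{-1/2}Q^{-1}u .
\]
Hence, for a nonvanishing function $\varphi$ that does not depend on $q$,
\begin{equation}\label{eq:response}
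\partial_{t_q}\pi(\tau;0)=q\,\varphi(\tau)\,\big(\ell^\T Q(\tau)^{-1}u\big)\,\big(\varsigma(\tau)+q^2\big)^{-1/2},\qquad\varsigma=\frac{u^\T P_{\rm e}u}{P_{33}}.
\end{equation}

We claim that $\omega$ and $\mu$ can be chosen so that $\ell^\T Q(\frac12)^{-1}u\neq0$ and $\varsigma'(\frac12)\neq0$. For $\mu=0$, neither the valley nor $Q$ depends on $\omega$. The first quantity is then a nonzero linear form in $u$. The second is the quadratic form $u^\T(P_{\rm e}'-P_{33}'I)u$. This form is also nonzero, since $\tau$ would be stationary along the valley if $P_{\rm e}'$ were a multiple of $I$. So all but at most three values of $\omega$ work for $\mu=0$. Fix one of them. By continuity it also works for some small $\mu>0$.

With this choice, $\varsigma$ is a local coordinate near $\tau=\frac12$. The $i$th derivative of $(\varsigma+q^2)^{-1/2}$ in $\varsigma$ is $(\varsigma+q^2)^{-1/2-i}$ times a nonzero constant depending only on $i$. For $0\leq i\leq r$ and $1\leq q\leq r+1$, these numbers form a Vandermonde matrix up to row and column scalings. The $r$-jets of the functions \eqref{eq:response} are therefore linearly independent.
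\end{proof}

\begin{lem}\label{lem:2}
There are $\epsilon>0$ and a continuous family of data $D_\zeta$, defined for small $\zeta\geq0$, with the following properties when $\lambda=\epsilon$.
\begin{itemize}
\item[(a)] For $D_0$, the function $g|_{\mathcal{S}}$ has a nondegenerate local minimizer $X^*$. For $D_\zeta$, its valley is such that $\pi$ has a zero of order exactly $r$ at $\tau_0+\zeta$, where $\tau_0=\tau_0(D_\zeta)$.
\item[(b)] For $D_0$ and at $X^*$, we have $\nabla g+\sum_{a=1}^3\nu_a\nabla z_a=\mathbf{0}$ with $0<\nu_a<\gamma s_a$.
\end{itemize}
The quantities $\epsilon$, $\|D_0-D^\circ(0)\|$ and $\|X^*-X^\circ\|$ can be made arbitrarily small.
\end{lem}
\begin{proof}
Write $g=\frac12\|\mathcal{R}(X;D)\|^2+\epsilon\rho$, where $\mathcal{R}$ lists the weighted residuals. We use data of the form $D^\circ(t)+\epsilon\widetilde D$, with a fixed $\widetilde D$ that is chosen in the last step. At $(X^\circ,D^\circ(0))$, let $J$ be the derivative of $\mathcal{R}$ along $\mathcal{S}$, and let $J_D$ be its derivative in $D$.

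\emph{The kernel of $J$ is the tangent space of $\mathcal{Z}$.} That tangent space lies in $\ker J$, since $\mathcal{R}$ vanishes on $\mathcal{Z}$. Conversely, let $J\,\delta X=0$, and put $\delta B=\delta W_1W_1^{-1}$. Then $\delta V_1=\delta B\,V_1$, and tangency to $\mathcal{S}$ makes $\delta B$ upper triangular. After subtracting a tangent vector of $\mathcal{Z}$, we may assume that $\delta W_1$, $\delta V_1$ and $\delta W_3$ vanish. The remaining equations give $\delta V_3=0$ and
\[
\sum_a\Sigma_{al}(W_3)_a\langle\delta w_a,v_l^\circ\rangle=0\quad\text{for all }l.
\]
By \eqref{eq:bij}, $\delta W_2=\mathbf{0}$, and then $\delta V_2=\mathbf{0}$.

\emph{Proof of (a).} Choose coordinates $(x_1,x_2)$ on $\mathcal{S}$, depending smoothly on $t$, such that $\mathcal{Z}=\{x_2=0\}$ and $\tau$ is a component of $x_1$. For $\epsilon=0$, the function $g$ vanishes on $\mathcal{Z}$, and its Hessian in $x_2$ is positive definite by the previous step. So $\partial_{x_2}g=0$ has a smooth solution $x_2=\mathcal{O}(\epsilon)$. Along this solution $\mathcal{R}=\mathcal{O}(\epsilon)$, and therefore
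\[
g=\epsilon\,\widehat\rho(x_1,t,\epsilon),\qquad\text{with $\widehat\rho$ smooth and }\widehat\rho(\cdot,t,0)=\rho|_{\mathcal{Z}}.
\]
By Lemma \ref{lem:1}, $g|_{\mathcal{S}}$ has a nondegenerate local minimizer for all small $t$ and $\epsilon>0$. This minimizer, $\tau_0(t,\epsilon)$ and $\pi(\tau;t,\epsilon)$ extend smoothly to $\epsilon=0$. Consider the equation
\[
(\pi,\partial_\tau\pi,\ldots,\partial_\tau^r\pi)\big(\tau_0(t,\epsilon)+\zeta;t,\epsilon\big)=(0,\ldots,0,\delta).
\]
It holds at $(t,\epsilon,\zeta,\delta)=0$. Since $\pi(\cdot\,;0,0)\equiv0$, its derivative in $t$ there is the invertible matrix of Lemma \ref{lem:1}. The implicit function theorem gives a solution $t(\epsilon,\zeta,\delta)$. Fixing small $\epsilon,\delta>0$ proves (a).

\emph{Proof of (b).} By rotation invariance, the minimizer on $\mathcal{S}$ is critical for $g|_{\mathcal{M}}$. The gradients $\nabla z_a$ are independent, so there are unique multipliers $\nu_a$. At the minimizer, $\mathcal{R}/\epsilon$ and $\nu/\epsilon$ extend smoothly to $\epsilon=0$. Their values $(\dot{\mathcal{R}},\dot\nu)$ at $(t,\epsilon)=0$ satisfy
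\begin{equation}\label{eq:linear}
(\partial_X\mathcal{R})^\T\dot{\mathcal{R}}+\nabla\rho+\sum_a\dot\nu_a\nabla z_a=\mathbf{0}
\end{equation}
and $\dot{\mathcal{R}}\in J_D\widetilde D+\operatorname{range}J$. These two conditions determine $(\dot{\mathcal{R}},\dot\nu)$, because the residual parts of two solutions of \eqref{eq:linear} differ by an element of $\ker J^\T$.

The map $(J,J_D)$ is onto, since the four groups of residuals can be adjusted in turn by varying $V_0$, $V_2$, $V_3$ and $Y$. Hence every solution of \eqref{eq:linear} is attained for some $\widetilde D$. The inequalities $0<\nu_a<\gamma s_a$ define an open convex cone in the variables $(\mathcal{R},\nu)$, because $-s_a$ is one of the residuals. It thus suffices to find a solution of the homogeneous version of \eqref{eq:linear} in this cone, and to add a large multiple of it to a particular solution.

Let $\Sigma'_{al}=\frac12$ at the three kinks, and $\Sigma'_{al}=\Sigma_{al}$ elsewhere. By the transpose of \eqref{eq:bij}, there is a row vector $y\in\mathbb{R}^{1\times n}$ with $y_1=y_2=-1$ and
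\[
\sum_l\Sigma'_{al}\,y_l\,v_l^\circ=0\quad\text{for all }a.
\]
Put $\Gamma_{al}=\Sigma'_{al}(W_3)_ay_l$. Give the loss residual $V_3-Y$ the value $-ny$. Give the residuals of layers $3$, $2$ and $1$ the values $y/\gamma$, $W_3^\T y/\gamma$ and $W_2^\T\Gamma/\gamma$, and set $\nu_a=-\Gamma_{a,l(a)}$. The homogeneous equations for $V_3$, $V_2$ and $V_1$ hold by construction. Those for $W_3$, $W_2$ and $W_1$ read
\[
yV_2^\T=0,\qquad\Gamma V_1^\T=\mathbf{0},\qquad W_2^\T\Gamma V_0^\T=\mathbf{0}.
\]
All three follow from the choice of $y$, as $(V_2)_{al}=\Sigma'_{al}\langle w_a,v_l^\circ\rangle$ and $V_0=W_1^{-1}V_1$ at $X^\circ$. Finally, this solution has $\gamma s_a=(W_3)_a>0$ and $\nu_a=(W_3)_a/2$, so it lies in the cone.
\end{proof}

In the next two lemmas $\lambda=\epsilon$, and each block $b$ may have its own proximal parameter $\alpha_b>0$.

\begin{lem}\label{lem:3}
Let the three quantities at the end of Lemma \ref{lem:2} be small enough; how small does not depend on the $\alpha_b$. Then, for $D$ near $D_0$ and $X$ near the circle $\{R_\phi X^*\}$, all subproblems in a sweep have unique solutions. The sweep is a map $T$, continuous in $(X,D)$, with values in $\mathcal{M}$, and it fixes $X^*$ when $D=D_0$. If $X\in\mathcal{M}$, each update minimizes $g$ plus the proximal term over the block values that keep the point in $\mathcal{M}$.
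\end{lem}
\begin{proof}
We first show that a global minimizer of a subproblem is close to the current point. Let $X'$ differ from $X$ in one block, with $f(X')\leq f(X)$. Under our smallness assumptions $f(X)$ is as small as we wish, so all residuals at $X$ and $X'$ are small.

If the block is $V_i$, its two values are both close to $\sigma_i(W_iV_{i-1})$. Suppose that the block is $W_1$ or $W_2$. Consider the entries of the corresponding state that are positive on the circle $\{R_\phi X^\circ\}$. There the preactivations at $X$ and $X'$ must be positive and close to each other. For each row, the inputs of these entries span $\mathbb{R}^3$, by \eqref{eq:bij}. Hence the two values of the row are close. For $W_3$, it suffices that $V_2$ has full row rank at $X^\circ$, which is \eqref{eq:bij} with $\xi_a$ parallel to $w_a^\circ$. These estimates are uniform in $\phi$ by compactness. So every global minimizer lies in the region where \eqref{eq:fg} is valid.

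It remains to solve the subproblems with $f$ replaced by the right-hand side of \eqref{eq:fg}. For the blocks other than $W_2$ and $V_1$, they are strongly convex quadratics, and on $\mathcal{M}$ they agree with those of $g$. For $W_2$ and $V_1$ they are strongly convex, because $s_a>0$ and each $z_a$ is linear in the block.

For either of these two blocks, minimize $g$ plus the proximal term subject to $z_1=z_2=z_3=0$. The constraints are linearly independent within the block, so the solution and its multipliers are continuous in $(X,D)$. At $(R_\phi X^*,D_0)$, the solution is the current block and the multipliers are the $\nu_a$. The multipliers therefore stay in $(0,\gamma s_a)$ nearby. Since $[0,\gamma s_a]$ is the subdifferential of $\gamma s_a\sigma$ at $0$, the constrained solution also solves the subproblem. The last update, that of $W_1$, does not change the $z_a$.
\end{proof}

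It follows that $T$ preserves $\mathcal{M}_0$. It also commutes with rotations on $\mathcal{M}$, as long as the points involved lie in this neighborhood.

\begin{lem}\label{lem:4}
Let $D$ be close enough to $D_0$, and let $\chi$, $G$, $\pi$ and $\tau_0$ refer to the valley of $g|_{\mathcal{S}}$. Suppose that $\pi$ has a zero of order $r$ at a point $\tau_*\geq\tau_0$ close enough to $\tau_0$. Then there is a nonempty open set $\Omega\subseteq\mathcal{S}$ such that $\bigcup_\phi R_\phi\Omega$ is $T$-invariant. Along every orbit $(\phi_k,\tau_k,x_k)$ in this set, $(\tau_k,x_k)\to\chi(\tau_*)$, and $E_k=g(X_k)-G(\tau_*)$ is positive and tends to $0$. The increments $\phi_{k+1}-\phi_k$ all have the same sign, and
\begin{equation}\label{eq:rec}
(\phi_{k+1}-\phi_k)^2\asymp E_k-E_{k+1}\asymp
\begin{cases}E_k^{r+1}&\text{if }\tau_*=\tau_0,\\ E_k^{2r}&\text{if }\tau_*>\tau_0.\end{cases}
\end{equation}
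\end{lem}
\begin{proof}
Below, $o(1)$ denotes a quantity that tends to $0$ as $(X,D,\tau_*)\to(X^*,D_0,\tau(X^*))$. Constants are uniform near this point, except in the last paragraph. By equivariance, it suffices to study one sweep from $X\in\mathcal{S}$.

\emph{Linearization.} By \eqref{eq:H}, the fields $\xi=\partial_\phi+p\,\partial_\tau$ and $\partial_x$ form a frame of $\mathcal{H}$. In this frame the restriction of $\dif g$ to $\mathcal{H}$ is
\[
h=(h_0,h_x)=(p\,\partial_\tau g,\ \partial_xg).
\]
For the data $D_0$, both $p$ and $\dif(g|_{\mathcal{M}_0})$ vanish at $X^*$. The Hessian of $g|_{\mathcal{M}_0}$ at $X^*$, restricted to $\mathcal{H}(X^*)$, is therefore $H=\operatorname{diag}(0,\partial_x^2g)$. It is positive semidefinite with kernel $\mathbb{R}\xi$. Define a matrix $\Lambda$ on $\mathcal{H}(X^*)=\bigoplus_b\mathcal{H}_b(X^*)$ by
\[
\tilde u^\T\Lambda u=\sum_b\alpha_b\langle u_b,\tilde u_b\rangle+\sum_{b'\leq b}\tilde u_b^\T Hu_{b'},
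\]
where the blocks are numbered in the order of the sweep. Then $A=\Lambda+\Lambda^\T-H$ is positive definite, as
\[
u^\T Au=\sum_b\big(2\alpha_b\|u_b\|^2+u_b^\T Hu_b\big).
\]
In particular $\Lambda+\Lambda^\T\succ0$, so $\Lambda$ is invertible.

Let $u_b$ now be the increments of the blocks in the sweep, and put $X^{(b)}=X+u_1+\cdots+u_b$. Let $\Delta=(\Delta\phi,\Delta x)$ be the total change of $(\phi,x)$. Each update follows a segment tangent to $\mathcal{H}$, and $p=o(1)$. Hence $\Delta\tau=o(\|\Delta\|)$ and $\|TX-X\|\asymp\|\Delta\|$. By Lemma \ref{lem:3},
\begin{equation}\label{eq:opt}
\dif g(X^{(b)})\,\tilde u+\alpha_b\langle u_b,\tilde u\rangle=0\quad\text{for all }\tilde u\in\mathcal{H}_b(X^{(b)}).
\end{equation}
Extend $\tilde u$ to a smooth section of $\mathcal{H}_b$. Because $X^*$ is critical for the data $D_0$, the derivative of the function $\dif g\cdot\tilde u$ along $\mathcal{H}$ is $\tilde u^\T H+o(1)$. Expanding \eqref{eq:opt} and $h(TX)$ at $X$ gives
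\begin{equation}\label{eq:lin}
\Delta=-\Lambda^{-1}h+o(\|h\|),\qquad h(TX)=Lh+o(\|h\|),\qquad L=I-H\Lambda^{-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:dec}
g(X)-g(TX)\asymp\|\Delta\|^2\asymp\|h\|^2 .
\end{equation}
Here the lower bound on the decrease comes from the proximal terms, and the upper bound from \eqref{eq:opt} with $\tilde u=u_b$.

\emph{An invariant cone.} The vector $\bar h=\Lambda\xi/(\xi^\T\Lambda\xi)$ has first component $1$, and $L\bar h=\bar h$. Write $h=h_0\bar h+h^\perp$, so that $h^\perp\in\operatorname{range}H$. On $\operatorname{range}H$ use the norm $|Hu|_*=(u^\T Hu)^{1/2}$. With $e=\Lambda^{-1}Hu$, we have $LHu=H(u-e)$ and
\[
|LHu|_*^2=|Hu|_*^2-e^\T Ae .
\]
So $L$ is a strict contraction of $\operatorname{range}H$.

Fix a small $\eta>0$ and consider the cone condition
\begin{equation}\label{eq:cone}
|h^\perp|_*<\eta|h_0| .
\end{equation}
By \eqref{eq:lin}, if $X$ satisfies \eqref{eq:cone}, then so does $TX$, and $h_0(TX)=(1+o(1))h_0$. Furthermore
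\begin{equation}\label{eq:angle}
\Delta\phi=-\frac{h_0}{\xi^\T\Lambda\xi}\big(1+\mathcal{O}(\eta)+o(1)\big).
\end{equation}
Thus $h_0$ and $\Delta\phi$ keep their signs, and $|\Delta\phi|\asymp|h_0|\asymp\|h\|$.

\emph{Comparison with the valley.} On the valley, $h_0$ equals $\psi(\tau)=\pi(\tau)G'(\tau)$. By Lemma \ref{lem:2}(a), $\pi^{(r)}$ is bounded away from zero near $\tau(X^*)$, uniformly for $D$ near $D_0$. Taylor's formula then gives
\begin{equation}\label{eq:psi}
|\psi(\tau)|\asymp(\tau-\tau_*)^r(\tau-\tau_0)\quad\text{for }\tau>\tau_* .
\end{equation}
Both factors of $h_0=p\,\partial_\tau g$ are $o(1)$, so $\dif h_0=o(1)$. Also $\|x-x(\tau)\|\asymp\|h_x\|$. Therefore
\begin{equation}\label{eq:h0}
h_0=\psi(\tau)+o(\|h_x\|).
\end{equation}
Suppose that \eqref{eq:cone} holds and $\tau>\tau_*$. Then $h_0=(1+o(1))\psi(\tau)$. By \eqref{eq:psi}, $\|\Delta\|=o(\tau-\tau_*)$, so the inequality $\tau>\tau_*$ is preserved by $T$. In addition, $0\leq g(X)-G(\tau)\leq C\psi(\tau)^2$, and integrating $G'(\tau)\asymp\tau-\tau_0$ yields
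\begin{equation}\label{eq:gap}
g(X)-G(\tau_*)\asymp(\tau-\tau_*)(\tau-\tau_0).
\end{equation}

\emph{The set $\Omega$.} Fix a small neighborhood of $X^*$ in $\mathcal{S}$ where these estimates hold. Let $\Omega$ consist of its points that satisfy \eqref{eq:cone}, $\tau>\tau_*$ and $g<G(\tau_0)+\eta'$. Since the minimizer is nondegenerate, we can take $\eta'>0$ so small that, for all $D$ near $D_0$, one sweep from this sublevel set stays in the neighborhood up to a rotation. As $g$ decreases, $\bigcup_\phi R_\phi\Omega$ is invariant.

To see that $\Omega$ is nonempty, note that $G(\tau_*)<G(\tau_0)+\eta'$ when $\tau_*$ is close to $\tau_0$. Take $\tau$ slightly larger than $\tau_*$. Since $\partial_x^2g$ is invertible, we can choose $x$ near $x(\tau)$ so that $h_x$ is $\psi(\tau)$ times the $x$-part of $\bar h$. Then \eqref{eq:h0} gives \eqref{eq:cone}.

Along an orbit, \eqref{eq:dec}, \eqref{eq:angle} and \eqref{eq:psi} give
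\[
(\phi_{k+1}-\phi_k)^2\asymp E_k-E_{k+1}\asymp(\tau_k-\tau_*)^{2r}(\tau_k-\tau_0)^2 .
\]
The middle term is summable, so $\tau_k\to\tau_*$ and $h(X_k)\to0$. Hence $(\tau_k,x_k)\to\chi(\tau_*)$. By \eqref{eq:gap}, $E_k\asymp(\tau_k-\tau_*)^2$ if $\tau_*=\tau_0$, and $E_k\asymp\tau_k-\tau_*$ if $\tau_*>\tau_0$. This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Multiply the data and all states $V_i$ by $\sqrt{\lambda/\epsilon}$. This turns the problem with weight decay $\epsilon$, and with proximal parameters $\alpha$ for the states and $\alpha\epsilon/\lambda$ for the weights, into the given problem, up to a constant factor in $f$. All assertions are invariant under this linear change. We may therefore work in the setting of Lemmas \ref{lem:3} and \ref{lem:4}. We use the data $D_0$ for (i), and $D_\zeta$ with a small $\zeta>0$ for (ii).

\emph{Initial points.} The points $RR_\phi X$, with $X\in\Omega$, $\phi\in\mathbb{R}$ and $R$ close to $I$, form a nonempty, relatively open and $T$-invariant subset of $\mathcal{M}$. By Lemma \ref{lem:3}, its preimage under $T$ is a nonempty open subset of the whole space. After one sweep, an orbit that starts in this preimage is a fixed rotation of an orbit from Lemma \ref{lem:4}. Along it, $f=g$.

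\emph{Rates and accumulation points.} If $E_k\to0$ and $E_k-E_{k+1}\asymp E_k^{1+q}$ with $q>0$, then $E_{k+1}^{-q}-E_k^{-q}\asymp1$, and so $E_k\asymp k^{-1/q}$. Thus \eqref{eq:rec} gives both rates. It also gives
\[
|\phi_{k+1}-\phi_k|\asymp k^{-\frac{r+1}{2r}}\ \text{ in (i)},\qquad|\phi_{k+1}-\phi_k|\asymp k^{-\frac{r}{2r-1}}\ \text{ in (ii)}.
\]
These increments have one sign, tend to zero and are not summable. So $\{\phi_k\}$ accumulates at every angle modulo $2\pi$, and $\mathcal{C}$ is a rotated copy of the circle $\{R_\phi\chi(\tau_*)\}$.

\emph{Subgradients.} By \eqref{eq:fg}, every Clarke subgradient of $f$ near $\mathcal{C}$ has the form
\begin{equation}\label{eq:subgrad}
\nabla g+\sum_a\nu_a'\nabla z_a+\mathcal{O}\Big(\sum_a|z_a|\Big),
\end{equation}
where $\nu_a'=0$ if $z_a<0$, and $\nu_a'=\gamma s_a$ if $z_a>0$. On $\mathcal{M}$, its norm is at least $\|\nabla(g|_{\mathcal{M}})\|$.

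In case (ii), $G'(\tau_*)>0$, so this norm is bounded away from zero on $\mathcal{M}$ near $\mathcal{C}$. Hence no point of $\mathcal{C}$ is Clarke critical. Since $f(X_k)-f(X_{k+j})\to0$, A1 fails for every $j$.

In case (i), it suffices by symmetry to consider $X^*$. Put $\mathcal{L}=g+\sum_a\nu_az_a$. By \eqref{eq:fg} and Lemma \ref{lem:2}(b), near $X^*$ we have
\[
f\geq\mathcal{L}+c\sum_a|z_a|,\qquad\nabla\mathcal{L}(X^*)=\mathbf{0},\qquad\dist(X,\mathcal{M})\leq C\sum_a|z_a| .
\]
So $f(X)$ is at least the value of $g$ at the nearest point of $\mathcal{M}$, and $X^*$ is a local minimizer. Off $\mathcal{M}$, some $\nu_a'$ in \eqref{eq:subgrad} stays away from $\nu_a$, and the subgradients are bounded away from zero. On $\mathcal{M}$, nondegeneracy gives $\|\nabla(g|_{\mathcal{M}})\|^2\geq c\,(g-g(X^*))$. Hence $\frac12$ is a KL exponent. It follows that
\[
\dist(\mathbf{0},\partial f(X_{k+j}))^2\geq cE_{k+j},\qquad\text{whereas}\qquad E_k-E_{k+j}=\mathcal{O}(E_{k+j}^{r+1}).
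\]
Again A1 fails for every $j$.

\emph{Stability for $r=1$.} In this case the zero $\tau_*$ of $\pi$ is simple. It therefore persists, and depends continuously on $D$, for all data near $D_0$. The condition $\tau_*>\tau_0$ is open and holds for $D_\zeta$ with $\zeta>0$. Lemma \ref{lem:4} applies to all such data.
\end{proof}

In case (i), the KL inequality with exponent $\frac12$ holds on a whole neighborhood of $\mathcal{C}$. So A1 is the only hypothesis of \cite[Theorem 4.1]{Xu2022} that fails. The stronger condition A2 of \cite{Xu2022}, in which the power $2$ is replaced by a power no larger than $1/\theta$, fails for the same reason. The iterates do converge modulo rotations, but this changes neither the slow rates nor the non-criticality in (ii).

The construction needs a ReLU whose argument depends on two blocks, so it says nothing against three-splitting BCD. It also needs $s_a>0$, that is, negative hidden states. Once these are excluded, the following variant of A1 holds.
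\begin{itemize}
\item[]\textbf{A3.} There is $c_3>0$ such that, for all $k$,
\begin{equation*}
c_3\dist(\mathbf{0},\partial f_+(X_{k+1}))^2\leq f_+(X_k)-f_+(X_{k+2}).
\end{equation*}
\end{itemize}
The subgradient is now taken in the middle of the two steps. The first step controls the states and the second controls the weights.

\begin{thm}\label{thm:2}
For any depth, widths and data, and any $\alpha,\gamma,\lambda>0$, every sequence generated in Example \ref{exam:2} satisfies A3. It has finite length and converges to a point $\widehat X$ with $\mathbf{0}\in\widehat\partial f_+(\widehat X)$. Let $\theta$ be a KL exponent of $f_+$ at $\widehat X$. Then $f_+(X_k)-f_+(\widehat X)$ is eventually zero if $\theta=0$, decays at least R-linearly if $\theta\in(0,\frac12]$, and is $\mathcal{O}(k^{-1/(2\theta-1)})$ if $\theta\in(\frac12,1)$.
\end{thm}
\begin{proof}
The iterates are bounded and satisfy \eqref{eq:descent}. For a state $v\geq0$ and a preactivation $z$,
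\[
\tfrac12(v-\sigma(z))^2=\min_{\Sigma\in\{0,1\}}\Big\{\tfrac12v^2+\tfrac12\sigma(z)^2-\Sigma vz\Big\}.
\]
A pattern $\Sigma$ is a choice of $0$ or $1$ for each hidden preactivation. Each pattern gives a majorant $F_\Sigma$ of $f$ on $\mathcal{F}$, with a locally Lipschitz gradient. Call $\Sigma$ compatible with $X$ if $\Sigma z=\sigma(z)$ for all hidden preactivations $z$ at $X$. On $\mathcal{F}$ near $X$, the function $f$ is the minimum of the $F_\Sigma$ over the compatible patterns.

Fix $\Sigma$ compatible with $X_{k+1}$, and put $\delta=(f(X_k)-f(X_{k+2}))^{1/2}$. By \eqref{eq:descent}, both steps have length at most $C\delta$. We write $W_i^k$ and $V_i^k$ for the blocks of $X_k$.

\emph{States.} For $i<N$, the block $V_i^{k+1}$ minimizes
\[
\frac\gamma2\|V-\sigma(W_i^kV_{i-1}^k)\|^2+\frac\gamma2\|V_{i+1}^{k+1}-\sigma_{i+1}(W_{i+1}^{k+1}V)\|^2+\frac\alpha2\|V-V_i^k\|^2
\]
over $V\geq0$. If $i+1<N$, replace the second term by its $\Sigma$-majorant. The two agree at $V_i^{k+1}$, which therefore also minimizes the new differentiable function. The gradient of this function at $V_i^{k+1}$ differs from $\nabla_{V_i}F_\Sigma(X_{k+1})$ by
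\[
\gamma\big(\sigma(W_i^{k+1}V_{i-1}^{k+1})-\sigma(W_i^kV_{i-1}^k)\big)+\alpha(V_i^{k+1}-V_i^k)=\mathcal{O}(\delta).
\]
So $-\nabla_{V_i}F_\Sigma(X_{k+1})$ is within $C\delta$ of the normal cone of the orthant at $V_i^{k+1}$. The smooth, unconstrained block $V_N$ similarly gives $\|\nabla_{V_N}F_\Sigma(X_{k+1})\|\leq C\delta$.

\emph{Weights.} In the next sweep, $W_i^{k+2}$ minimizes $\Phi(W)+\frac\alpha2\|W-W_i^{k+1}\|^2$, where
\[
\Phi(W)=\frac\lambda2\|W\|^2+\frac\gamma2\|V_i^{k+2}-\sigma_i(WV_{i-1}^{k+1})\|^2 .
\]
Let $\Phi_\Sigma$ be the $\Sigma$-majorant of $\Phi$, with $\Phi_\Sigma=\Phi$ if $i=N$. It agrees with $\Phi$ at $W_i^{k+1}$, because the preactivations there are those of $X_{k+1}$. Its gradient has a Lipschitz constant $L_0$ that does not depend on $k$. Comparing $W_i^{k+2}$ with a gradient step on $\Phi_\Sigma$ gives
\[
\|\nabla\Phi_\Sigma(W_i^{k+1})\|^2\leq2(L_0+\alpha)\delta^2 .
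\]
This gradient differs from $\nabla_{W_i}F_\Sigma(X_{k+1})$ by $\mathcal{O}(\|V_i^{k+2}-V_i^{k+1}\|)=\mathcal{O}(\delta)$.

These bounds hold for each of the finitely many compatible patterns. Consequently,
\begin{equation}\label{eq:slope}
f_+(X)\geq f_+(X_{k+1})-(C\delta+o(1))\|X-X_{k+1}\|\quad\text{as }X\to X_{k+1}.
\end{equation}
Thus $X_{k+1}$ is a local minimizer of $f_++s\|\cdot-X_{k+1}\|$ for every $s>C\delta$. Fermat's rule and the sum rule for a Lipschitz summand \cite[10.1 and 10.10]{Rockafellar1998} give $\dist(\mathbf{0},\partial f_+(X_{k+1}))\leq C\delta$. This is A3.

\emph{Convergence and rates.} Let $E_k=f_+(X_k)-f_\infty$. The accumulation points form a compact set on which $f_+=f_\infty$, and they are critical by A3. A finite cover gives one KL exponent $\theta\in(\frac12,1)$ valid near all of them. For large $k$ with $E_{k+2}>0$, A3 then yields
\[
E_{k+2}^{2\theta}\leq E_{k+1}^{2\theta}\leq C(E_k-E_{k+2}).
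\]
This is the recursion of \cite[Lemma 4.1]{Xu2022} with $j=2$. As shown in the proof of \cite[Theorem 4.1]{Xu2022}, it implies termination for $\theta=0$, R-linear decay for $\theta\in(0,\frac12]$, and $E_k=\mathcal{O}(k^{-1/(2\theta-1)})$ for $\theta\in(\frac12,1)$. In particular, $E_k=\mathcal{O}(k^{-q})$ for some $q>1$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality,
\[
\sum_{k=2^l}^{2^{l+1}-1}\|X_{k+1}-X_k\|\leq C(2^lE_{2^l})^{1/2},
\]
and the right-hand side is summable in $l$. So $X_k$ converges to some $\widehat X$. Repeating the recursion with a KL exponent at $\widehat X$ gives the stated rates.

Finally, passing to the limit in the subproblems shows that the constant sequence $\widehat X$ is a run of the algorithm. For this run, \eqref{eq:slope} holds with $\delta=0$, which means that $\mathbf{0}\in\widehat\partial f_+(\widehat X)$.
\end{proof}

\section{Conclusions}
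\label{sec:5}
Two-splitting BCD for ReLU networks need not satisfy a $j$-step sufficient decrease condition for any $j$. Its iterates can spiral forever, and no polynomial rate for the objective holds uniformly over three-layer networks, even near minimizers with KL exponent $\frac12$. In our examples the rate is determined by the order of vanishing of $\pi$, which the KL exponent does not detect. Nonnegative hidden states remove the obstruction and give a centered two-step condition, from which convergence and the KL rates follow. The counterexamples are local: they hold on open sets of initial points, and we do not estimate how often a standard random initialization leads to them.

\end{document}
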